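\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\VES}{V^{\textsc{es}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{How Empirical Can an Efron-Stein Inequality Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuzborskij and Szepesv\'ari showed that any square-integrable function of independent variables has subgaussian tails once it is normalized by a semi-empirical Efron-Stein variance proxy, whose $k$th term sees only the first $k$ observations.
We determine what happens when the proxy sees more.
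For the classical proxy, which is conditioned on the whole sample, the worst-case probability that the normalized deviation exceeds $t$ is $(1+o(1))/(4t^2\ln t)$.
Thus self-normalization gains exactly one logarithm over Chebyshev's inequality, and among all product measures the worst case is asymptotically Gaussian.
The upper bounds rest on a capacity inequality with the sharp Gaussian constant and on a logarithmic Sobolev inequality with a pointwise constant, both valid for every product measure.
We also show that conditioning on prefixes is the only deterministic pattern with superpolynomial tails.
Finally, for proxies that retain a random fraction of the sample, we characterize subgaussian behavior by a Hardy-type condition on the law of that fraction.
\end{abstract}

\section{Introduction}
Let $S=(X_1,\dots,X_n)$ have independent coordinates, let $f(S)$ be square-integrable, and consider the deviation
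\[
  \Delta=f(S)-\E[f(S)].
\]
Write $S^{(k)}$ for $S$ with $X_k$ replaced by an independent copy, and put $\Delta_k=f(S)-f(S^{(k)})$.
The entropy method \cite{BLM03,BBLM05} measures the sensitivity of $f$ by the \emph{fully conditioned} Efron-Stein (ES) proxies
\[
  \VES=\sum_{k=1}^n\E[(\Delta_k)_+^2\mid S],
  \qquad
  \Gamma=\sum_{k=1}^n\E[\Delta_k^2\mid S].
\]
It bounds $\Delta$ through moments or exponential moments of these proxies, so an assumption on their tails is needed.

Kuzborskij and Szepesv\'ari \cite{KS19} removed that assumption by conditioning on less.
They introduced the \emph{semi-empirical} proxy
\[
  V=\sum_{k=1}^n\E[\Delta_k^2\mid X_1,\dots,X_k]
\]
and proved that, for every $f$ and every product measure,
\begin{equation}\label{eq:KS}
  \P\big(|\Delta|>t\sqrt{V+\E[V]}\big)\le\sqrt2\,e^{-t^2/4},\qquad t>0,
\end{equation}
together with PAC-Bayesian extensions.
The price is that $V$ depends on an ordering of the data and integrates out long stretches of the sample.
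In off-policy evaluation these integrals are approximated by simulation \cite{KVGS21}.
By contrast, $\Gamma$ involves no ordering and integrates out one observation at a time.
It has the same mean as $V$, and it equals $V$ when $f$ is a sum.
This raises the question of how much of \eqref{eq:KS} survives when the proxy is made more empirical.

For a rule $W$ that assigns a proxy to each $f$, define the \emph{worst-case tail}
\[
  \tau_W(t)=\sup\,\P\big(|\Delta|>t\sqrt{W+\E[W]}\big),
\]
where the supremum is over $n$, product measures and square-integrable $f$.
Whenever $W\ge0$ and $\E[W]=\E[V]$, the inequalities of Chebyshev and Efron-Stein give $\tau_W(t)\le1/(2t^2)$.
Our aim is to locate $\tau_W$ between this bound and \eqref{eq:KS}.

\subsection{Our Contribution}
\paragraph{The exact tail for fully conditioned proxies.}
Two biased bits already show that $\tau_\Gamma$ decays at best polynomially.
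Our main result (Theorem~\ref{thm:main}) finds its exact asymptotics: as $t\to\infty$,
\[
  \tau_\Gamma(t)=\frac{1+o(1)}{8t^2\ln t},
  \qquad
  \sup\,\P\Big(\Delta>t\sqrt{\VES+\E[\VES]}\Big)=\frac{1+o(1)}{4t^2\ln t}.
\]
At confidence $1-e^{-x}$, the multiplier of order $\sqrt x$ in \eqref{eq:KS} must therefore become $(1+o(1))\,e^{x/2}/(2\sqrt x)$ when $V$ is replaced by $\Gamma$.
The extremal examples are bounded, monotone, symmetric functions of fair signs.
Heavy tails and rare values cannot worsen even the leading constant.

\paragraph{Gaussian inequalities for all product measures.}
A logarithmic gain over Chebyshev's inequality usually comes from a logarithmic Sobolev inequality.
General product measures satisfy none, because the constant for bits of bias $p$ grows like $\ln(1/p)$.
We show (Theorem~\ref{thm:lsi}) that this loss can be charged point by point, and that it disappears at samples where no single coordinate accounts for most of the value of the function.
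We also show (Theorem~\ref{thm:cap}) that the Gaussian lower bound on the capacity of a small set holds for every product measure, with its sharp constant, if the test function is nearly flat on that set.

\paragraph{Partially conditioned proxies.}
Suppose that the $k$th term is conditioned on a prescribed set of coordinates.
Then either the proxy is $V$ for some ordering, or its worst-case tail is at least of order $t^{-4}$ (Proposition~\ref{prop:rigid}).
Alternatively, let the $k$th term retain $X_k$ and a random $\rho$-fraction of the other observations, and average over $\rho\sim\mu$.
We prove (Theorem~\ref{thm:profile}) that the resulting proxy gives subgaussian tails \emph{if and only if}
\begin{equation}\label{eq:K}
  K(\mu)=\sup_{0<s\le1}\frac1s\int_{1-s}^1\frac{\dd\rho}{\omega(\rho)}<\infty,
\end{equation}
where $\omega$ is the density of the absolutely continuous part of $\mu$.
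Moreover, $K(\mu)$ is the optimal variance factor up to universal constants.

\subsection{Applications}
\paragraph{PAC-Bayesian bounds.}
For a class of $N$ functions and a uniform prior, the PAC-Bayesian inequality of \cite{KS19} costs a factor of order $\sqrt{\ln N}$.
With $\Gamma$ in place of $V$, the optimal factor has order $\sqrt{N/\ln N}$ (Corollary~\ref{cor:pb}).
A fully conditioned analogue must therefore be exponential in the KL divergence.

\paragraph{Isoperimetry without dependence on the bias.}
For $p$-biased bits, the total influence of a set $B$ can be as small as $\P(B)\ln(1/\P(B))/\ln(1/p)$.
Corollary~\ref{cor:iso} removes the denominator, for any product measure, as soon as a constant fraction of $B$ has no pivotal coordinate.

\subsection{Proof Ideas}
We need to bound the probability of an event $A$ on which a function $g$ is large and flat.
Nothing is known about $g$ off $A$, and multiplying $g$ by the indicator of $A$ destroys its Dirichlet energy.
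We therefore follow two Doob martingales at once, one generated by the indicator and one by $g^2$.
The first accumulates entropy $\ln(1/\P(A))$.
The relative entropy between the two is much smaller, so their multiplicative increments are close, and the increments of the second are controlled by the energy of $g$.
The sharp constant comes from observing that the part of $g^2$ carried by $A$ does not move when one coordinate is resampled.

The lower bounds use functions that climb to a plateau.
A sample on the plateau has a large deviation and no sensitivity, and resampling reveals the climb only if it lands on the slope.
We place the slope at retention rates that $\mu$ neglects.
Replacing each sign by a product of $\ell$ signs compresses the picture towards $\rho=1$, which produces the supremum in \eqref{eq:K}.

\subsection{Additional Related Work}
Inequality \eqref{eq:KS} builds on the theory of canonical pairs \cite{PLS09}.
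Work on self-normalized martingales has improved constants \cite{BT19} and determined when scale-invariant bounds exist \cite{CQRZ26}.
The normalizers there are sums of adapted terms, which $\Gamma$ is not.
We know of no earlier bound on $\tau_\Gamma$ of smaller order than Chebyshev's.

The logarithmic Sobolev inequality is due to Gross \cite{G75}, and the $\ln(1/p)$ behavior of its discrete constant can be found in \cite{DS96}.
Modified inequalities \cite{BL98,BLM03} avoid this factor by enlarging the energy.
Salez, Tikhomirov and Youssef \cite{STY23} return to the ordinary energy by passing to functions whose values at neighboring points are comparable, at a cost logarithmic in the smallest transition probability.
Global hypercontractivity \cite{KLLM24} assumes bounds on generalized influences.
These two approaches are the closest to ours, and both use a property of the whole function.
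Theorems~\ref{thm:lsi} and~\ref{thm:cap} use regularity only at the samples being counted.
In Gauss space itself, the extremality of half-spaces for Dirichlet energy goes back to Ehrhard \cite{E84}.

We borrow the idea of proving a logarithmic Sobolev inequality along the martingale of $g^2$ from the Brownian setting \cite{CHL97}.
The sufficiency of \eqref{eq:K} combines the one-step inequality of \cite{KS19} with Marton's transportation method, the Margulis-Russo formula and the monotonicity behind Han's inequality (see \cite{BLM13} for these three).
The example in Proposition~\ref{prop:gap} is a variant of the tribes function of Ben-Or and Linial.

\paragraph{Organization.}
Section~\ref{sec:full} treats fully conditioned proxies and Section~\ref{sec:partial} treats partially conditioned ones.
The remaining proofs and the applications are in the appendices.

\section{Preliminaries}
We abbreviate $g=g(S)$ and $g^{(k)}=g(S^{(k)})$, and write $\VES(g)$ for the one-sided proxy of $g$.
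The symbols $\E_k$ and $\E_{-k}$ denote conditioning on $X_1,\dots,X_k$ and on $(X_j)_{j\ne k}$.
Independence gives $\E_k\E_{-k}g=\E_kg^{(k)}=\E_{k-1}g$.
The \emph{energy} of $g$ is
\[
  \cE(g)=\sum_k\E[(g-\E_{-k}g)^2]=\frac12\sum_k\E[(g-g^{(k)})^2].
\]
Thus $\E[\VES]=\cE(f)$ and $\E[\Gamma]=\E[V]=2\cE(f)$, and the Efron-Stein inequality reads $\Var(g)\le\cE(g)$.
We assume $\cE(f)>0$, since otherwise $\Delta=0$.

A pair $(A,B)$ with $B\ge0$ is \emph{canonical} if $\E[e^{\lambda A-\lambda^2B^2/2}]\le1$ for all $\lambda\in\R$.
By \cite[Theorem 12.4]{PLS09}, such a pair satisfies
\begin{equation}\label{eq:pena}
  \P\big(|A|>t\sqrt{B^2+(\E B)^2}\big)\le\sqrt2\,e^{-t^2/4},\qquad t>0.
\end{equation}

For $y\ge0$ and $z>0$ let $d(y,z)=y\ln(y/z)-y+z\ge0$.
This function is jointly convex and homogeneous of degree one.
The inequality $d(y,ze^\theta)\ge0$ is Young's inequality
\begin{equation}\label{eq:young}
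  y\theta\le d(y,z)+z(e^\theta-1),\qquad\theta\in\R.
\end{equation}
Since $d(y,1)=d(y,z)+y\ln z-(z-1)$, the choice $\theta=(p-1)\ln z$ gives
\begin{equation}\label{eq:renyi}
  d(y,1)\le\frac{p}{p-1}\,d(y,z)+\frac{z^p-1-p(z-1)}{p-1},\qquad p>1.
\end{equation}

\section{Fully Conditioned Concentration Inequalities}\label{sec:full}
\begin{theorem}\label{thm:main}
For all $t\ge3$ we have $\tau_\Gamma(t)\le5/(t^2\ln t)$. Moreover,
\[
  \lim_{t\to\infty}t^2\ln t\cdot\tau_\Gamma(t)=\frac18,
  \qquad
  \lim_{t\to\infty}t^2\ln t\cdot\sup\,\P\Big(\Delta>t\sqrt{\VES+\E[\VES]}\Big)=\frac14,
\]
where the supremum is over $n$, product measures and square-integrable $f$.
Both limits are unchanged if $f$ is restricted to monotone symmetric functions of fair signs with values in $[0,1]$.
\end{theorem}

The non-asymptotic bound follows from a logarithmic Sobolev inequality, proved in Appendix~\ref{app:full}.

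\begin{theorem}\label{thm:lsi}
Let $0<\E[g^2]<\infty$ and set $\Lambda=\max\{1,\max_k\ln(g^2/\E_{-k}[g^2])\}$, with $\Lambda=1$ where $g=0$. Then
\[
  \E\left[\frac{g^2}{\Lambda}\Big(\ln\frac{g^2}{\E[g^2]}\Big)_+\right]\le18\,\cE(g)+\frac{\E[g^2]}{e}.
\]
\end{theorem}

For bits of bias $p\le1/e$ we have $\Lambda\le\ln(1/p)$, which recovers the classical order of the constant.
The exact limits come from the following capacity inequality.

\begin{theorem}\label{thm:cap}
For every $\ve>0$ there is a constant $C_\ve$, depending only on $\ve$, with the following property.
Let $g$ take values in $[0,1]$, and let $A$ be an event determined by $S$ with $a=\P(A)>0$.
Suppose that $\E[g^2]\le\delta$, and that $g=1$ and $\VES(g)\le\delta$ on $A$. Then
\[
  a\ln\frac1a\le\Big(\frac12+\ve\Big)\cE(g)+C_\ve\,a\ln\frac{e\delta}{a}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Non-asymptotic bound.}
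On the event $|\Delta|>t\sqrt{\Gamma+\E[V]}$ with $t\ge3$, the triangle inequality gives $(\E_{-k}[\Delta^2])^{1/2}\ge|\Delta|-\sqrt\Gamma\ge\frac23|\Delta|$ for every $k$.
As $\ln(9/4)<1$, the function $g=\Delta$ has $\Lambda=1$ there.
On the same event, $\Delta^2>2t^2\cE(f)\ge2t^2\E[\Delta^2]$.
By Theorem~\ref{thm:lsi}, its probability is at most $19/(2t^2\ln(2t^2))\le5/(t^2\ln t)$.

\emph{Asymptotic upper bounds.}
Take $(Z,\sigma)=(|\Delta|,2)$ for the first limit and $(Z,\sigma)=(\Delta,1)$ for the second.
Let $A$ be the event in question, assume $a=\P(A)>0$, and put
\[
  T=t\sqrt{\sigma\cE(f)},\qquad g=\min\{Z_+/T,1\}.
\]
Then $\cE(g)\le1/(\sigma t^2)$ and $\E[g^2]\le1/t^2$.
On $A$ we have $Z>T$, so $g=1$ and $1-g^{(k)}\le(Z-Z^{(k)})_+/Z$.
Hence $\VES(g)\le\VES(Z)/Z^2\le1/t^2$ on $A$.
Apply Theorem~\ref{thm:cap} with $\delta=1/t^2$ and write $b=at^2\le1$:
\[
  2b\ln t\le\frac{1/2+\ve}{\sigma}+C_\ve\,b\ln\frac eb.
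\]
Since $b\ln(e/b)\le1$, this first gives $b=O(1/\ln t)$.
The last term therefore tends to zero, uniformly in $f$ and the measure.
As $\ve$ is arbitrary, $b\ln t\le1/(4\sigma)+o(1)$.

\emph{Lower bounds.}
Fix $\ve\in(0,1)$ and a large $t$, and put $a=(1-\ve)/(4\sigma t^2\ln t)$.
Let $G$ be standard normal with density $\varphi$, and choose $R>0$ with $\P(G\ge R)=a$. Then $R^2\le2\ln(1/a)$.
Let $\phi(y)=\min\{e^{R(y-R)},1\}$.
Because $e^{2R(y-R)}\varphi(y)=\varphi(y-2R)$,
\[
  \E[\phi'(G)^2]=R^2a,\qquad\E[\phi(G)^2]=2a.
\]
Take fair signs, $Y=n^{-1/2}\sum_kX_k$ and $f=\phi(Y)$. With $Y'=Y-n^{-1/2}X_1$,
\[
  \cE(f)=\frac n4\,\E\big[(\phi(Y'+n^{-1/2})-\phi(Y'-n^{-1/2}))^2\big]\longrightarrow R^2a\qquad(n\to\infty).
\]
This follows from the central limit theorem, since the difference quotients of $\phi$ are bounded and converge uniformly outside any neighborhood of $R$.
Also $\lim_n\E[f]\le\sqrt{2a}$.
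The event $Y\ge R+2n^{-1/2}$ has probability tending to $a$, and on it $f=1$ and $\Gamma=\VES=0$.
For large $t$,
\[
  \sigma t^2R^2a\le(1-\ve)\frac{\ln(1/a)}{2\ln t}<(1-\sqrt{2a})^2 .
\]
So $\Delta>t\sqrt{\sigma\cE(f)}$ on this event for all large $n$, and the supremum is at least $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cap}}
The first lemma records the two entropies that we compare.

\begin{lemma}\label{lem:chain}
Let $0\le q\le h$ be functions of $S$, with $q$ bounded, $a=\E[q]>0$, and $h$ integrable and bounded away from zero. Set
\[
  u_k=\E_kq,\qquad v_k=\E_kh,\qquad y_k=u_k/u_{k-1},\qquad z_k=v_k/v_{k-1},
\]
with $y_k=1$ if $u_{k-1}=0$. Then
\begin{align*}
  H&:=\sum_k\E[u_{k-1}d(y_k,1)]=\E[q\ln(q/a)],\\
  D&:=\sum_k\E[u_{k-1}d(y_k,z_k)]=H-\E[q\ln(h/\E h)]\le a\ln(\E h/a).
\end{align*}
\end{lemma}
\begin{proof}
The linear terms of $d$ cancel, because $\E_{k-1}y_k=\E_{k-1}z_k=1$.
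The remaining terms telescope, because $\E[u_k\ln y_k]=\E[u_k\ln u_k]-\E[u_{k-1}\ln u_{k-1}]$ and $\E[u_k\ln z_k]=\E[q\ln z_k]$.
The inequality uses $q\ln(q/h)\le0$.
\end{proof}

The second lemma is elementary and is proved in Appendix~\ref{app:full}.

\begin{lemma}\label{lem:point}
For each $\kappa\in(1,2]$ there is $L_\kappa<\infty$ such that, for all $y\ge0$ and $z>0$,
\[
  d(y,1)\le L_\kappa\,d(y,z)+\frac{\kappa^2}{2}\max\{y,1\}\frac{(z-1)^2}{z}.
\]
\end{lemma}

Let $\ve\in(0,1]$ and $\kappa=1+\ve$. It suffices to prove the theorem with $\kappa^6/2$ in place of $1/2+\ve$.
Note that $a\le\delta$.
If $\sqrt\delta>\ve/2$, the claim follows from $\ln(1/a)\le\ln(\delta/a)+2\ln(2/\ve)$.
So assume $\sqrt\delta\le\ve/2$, and define
\[
  F=\min\{\kappa g,1\},\qquad F_k=\min\{\kappa\,\E_{-k}g,1\}.
\]
On $A$ we have $\E_{-k}g\ge1-\sqrt\delta\ge1/\kappa$, and hence $F=F_k=1$.
Use Lemma~\ref{lem:chain} with $q=\mathbb{I}_A$ and $h=F^2+\delta$. Since $\E h\le5\delta$,
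\begin{equation}\label{eq:HD}
  H=a\ln(1/a),\qquad D\le a\ln(5\delta/a).
\end{equation}
Introduce
\[
  w_k=\E_k[F_k^2]+\delta,\qquad\chi_k=\frac{(v_k-w_k)^2}{v_kw_k}.
\]

\paragraph{Step 1: from entropy to $\chi_k$.}
As $F_k$ does not depend on $X_k$, the ratio $\beta_k=w_k/v_{k-1}$ is a function of $X_1,\dots,X_{k-1}$.
Therefore
\[
  \E_{k-1}d(y_k,\beta_k)=\E_{k-1}d(y_k,1)+d(1,\beta_k)\ge\E_{k-1}d(y_k,1).
\]
From $F_k\le\kappa\,\E_{-k}F$ and Jensen's inequality we get $\beta_k\le\kappa^2$.
Apply Lemma~\ref{lem:point} to $(y_k/\beta_k,z_k/\beta_k)$ and multiply by $\beta_k$.
Since $z_k/\beta_k=v_k/w_k$, this gives
\[
  d(y_k,\beta_k)\le L_\kappa d(y_k,z_k)+\frac{\kappa^4}{2}\max\{y_k,1\}\chi_k.
\]
Multiplying by $u_{k-1}$, taking expectations and summing,
\begin{equation}\label{eq:step1}
  H\le L_\kappa D+\frac{\kappa^4}{2}\sum_k\E[\max\{u_k,u_{k-1}\}\chi_k].
\end{equation}

\paragraph{Step 2: from $\chi_k$ to energy.}
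Let $B_k=\{F=F_k=1\}$, $c_k=\E_k\mathbb{I}_{B_k}$ and $e_k=\E_k[(F-F_k)^2]$.
Then $\sum_k\E[e_k]\le\kappa^2\cE(g)$.
We have $v_k-c_k=\delta+\E_k[F^2\mathbb{I}_{B_k^c}]$ and $w_k-c_k=\delta+\E_k[F_k^2\mathbb{I}_{B_k^c}]$, so the triangle inequality gives
\[
  \big|\sqrt{v_k-c_k}-\sqrt{w_k-c_k}\big|\le\sqrt{e_k}.
\]
The Cauchy-Schwarz inequality in $\R^2$ gives
\[
  \sqrt{c_k}\,\sqrt{w_k-c_k}+\sqrt{v_k-c_k}\,\sqrt{c_k}\le\sqrt{v_kw_k}.
\]
Multiplying these two inequalities and squaring yields $c_k\chi_k\le e_k$.

\paragraph{Step 3: using flatness.}
Since $A\subseteq B_k$, we have $c_k\ge u_k$.
The indicator $\ind{F_k=1}$ dominates $q$ and does not depend on $X_k$, so it also dominates $\E_{-k}q$. Hence
\[
  c_k\ge\E_k[\ind{F=1}\,\E_{-k}q]=u_{k-1}-\zeta_k,
  \qquad\text{where }\zeta_k=\E_k[\ind{F<1}\,\E_{-k}q].
\]
If $F^{(k)}<1$ then $1-g^{(k)}>\ve/2$. By exchangeability of $S$ and $S^{(k)}$,
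\[
  \sum_k\E[\zeta_k]=\sum_k\E[q\,\ind{F^{(k)}<1}]\le\frac4{\ve^2}\E[q\,\VES(g)]\le\frac{4\delta a}{\ve^2}.
\]
Both $v_k$ and $w_k$ lie in $[\delta,2]$, so $\chi_k\le2/\delta$. Together with Step 2,
\[
  \sum_k\E[\max\{u_k,u_{k-1}\}\chi_k]\le\sum_k\E[(c_k+\zeta_k)\chi_k]\le\kappa^2\cE(g)+\frac{8a}{\ve^2}.
\]
Substituting this and \eqref{eq:HD} into \eqref{eq:step1}, we obtain
\[
  a\ln\frac1a\le\frac{\kappa^6}{2}\cE(g)+L_\kappa\,a\ln\frac{5\delta}{a}+\frac{64a}{\ve^2}.
\]
As $\ln(e\delta/a)\ge1$, the theorem follows.\qed

\section{Bounds for Partially Conditioned Proxies}\label{sec:partial}
For $J\subseteq[n]$ write $X_J=(X_j)_{j\in J}$.
Among deterministic conditioning patterns, the choice made in \cite{KS19} admits no modification other than reordering.

\begin{prop}\label{prop:rigid}
Fix $n$ and sets $A_1,\dots,A_n\subseteq[n]$, and let $W=\sum_k\E[\Delta_k^2\mid X_{A_k}]$.
Either there is an ordering of $[n]$ in which each $A_k$ consists of $k$ and its predecessors, or the worst-case tail for this $n$ satisfies $\tau_W(t)\ge(17nt^2)^{-2}$ for all $t\ge1$.
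\end{prop}

The proof is in Appendix~\ref{app:other}. We turn to random patterns.
For $\rho\in[0,1]$ put $p_\rho(J)=\rho^{|J|}(1-\rho)^{n-1-|J|}$, and for a probability measure $\mu$ on $[0,1]$ define
\[
  G_\rho=\sum_{k=1}^n\ \sum_{J\subseteq[n]\setminus\{k\}}p_\rho(J)\,\E[\Delta_k^2\mid X_{J\cup\{k\}}],
  \qquad
  V_\mu=\int G_\rho\,\mu(\mathrm{d}\rho).
\]
All these proxies have mean $\E[V]$.
The point mass at $1$ gives $\Gamma$, and Lebesgue measure gives the average of $V$ over all orderings.

\begin{theorem}\label{thm:profile}
Let $K=K(\mu)\in[1,\infty]$ be as in \eqref{eq:K}.
If $K<\infty$, then $(\Delta,\sqrt{KV_\mu})$ is a canonical pair, and so
\[
  \tau_{V_\mu}(t)\le\sqrt2\,e^{-t^2/(4K)}.
\]
Conversely, for every $\mu$, with the convention $12/\infty=0$,
\[
  \liminf_{t\to\infty}t^{-2}\ln\tau_{V_\mu}(t)\ge-12/K.
\]
\end{theorem}

For example, the density $(1+\alpha)\rho^\alpha$ has $K=1/(1-\alpha^2)$ for $0\le\alpha<1$, and fails to give subgaussian tails for $\alpha\ge1$.
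The density $(1+\alpha)(1-\rho)^\alpha$ fails for every $\alpha>0$.
If $\mu$ has a gap just below $1$, as every finitely supported $\mu$ does, then $V_\mu$ does no better than $\Gamma$ up to a constant.

\begin{prop}\label{prop:gap}
Suppose that $\mu((1-\eta,1))=0$ for some $\eta\in(0,1]$.
Then $\tau_{V_\mu}(t)\ge c\eta^2/(t^2\ln t)$ for all $t\ge t_0(\eta)$, where $c>0$ is universal.
\end{prop}

This is also proved in Appendix~\ref{app:other}.
By Theorem~\ref{thm:main}, the order in $t$ is exact when $\mu(\{1\})>0$.

\subsection{Proof of Theorem~\ref{thm:profile}}
\paragraph{Lower bound.}
Let $\nu$ be the sum of $\mu$ and the unit mass at $0$.
Fix an integer $\ell\ge1$, put $m(\rho)=\ell\rho^{\ell-1}$, and take any
\[
  0<r<r_\ell:=\frac1{2\ell}\int_0^1\frac{m^2}{\omega}\dd\rho.
\]
There is a continuous $\psi$ on $[0,1]$ with
\begin{equation}\label{eq:psi}
  \Big(\int_0^1\psi m\dd\rho\Big)^2>2\ell r\int\psi^2\dd\nu.
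\end{equation}
Otherwise $\psi\mapsto\int\psi m\dd\rho$ would extend to a functional on $L^2(\nu)$, represented by some $\xi$ with $\int\xi^2\dd\nu\le2\ell r$.
The measures $m\dd\rho$ and $\xi\dd\nu$ would coincide, so $m=\xi\omega$ almost everywhere.
This would give $\int m^2/\omega=\int\xi^2\omega\le2\ell r$, contrary to the choice of $r$.

Choose $\phi\in C^1[-1,1]$ with $\phi'(y)=\psi(y_+^{1/\ell})$. Then $\phi(1)-\phi(0)=\int\psi m\dd\rho$.
Split $N\ell$ fair signs into $N$ blocks of size $\ell$, and let $Y_i$ be the product of block $i$.
Set $f=\phi(N^{-1}\sum_iY_i)$.
For $k$ in block $i$, with $M_i=N^{-1}\sum_{j\ne i}Y_j$, uniform continuity of $\phi'$ gives
\[
  \E[\Delta_k^2\mid S]=\tfrac12\big(\phi(M_i+1/N)-\phi(M_i-1/N)\big)^2=\frac{2}{N^2}\big(\phi'(M_i)^2+o(1)\big)
\]
uniformly as $N\to\infty$.

Consider the event that all $Y_i=1$, which has probability $2^{-N}$.
Start from a sample in this event, keep each sign with probability $\rho$ and redraw the others.
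The new block products are independent with mean $\rho^\ell$, so the new $M_i$ has mean $(1-1/N)\rho^\ell$ and variance at most $1/N$.
Hence $NG_\rho\to2\ell\psi(\rho)^2$ on this event, uniformly in $\rho$.
Likewise $N\E[V]\to2\ell\psi(0)^2$ and $\E[f]\to\phi(0)$.
By \eqref{eq:psi}, for all large $N$ the event implies $\Delta^2>rN(V_\mu+\E[V])$.
Thus $\tau_{V_\mu}(\sqrt{rN})\ge2^{-N}$.
Since $\tau_{V_\mu}$ is nonincreasing,
\[
  \liminf_{t\to\infty}t^{-2}\ln\tau_{V_\mu}(t)\ge-\frac{\ln2}{\sup_\ell r_\ell}.
\]
Given $s\in(0,1]$, take $\ell=\lceil1/(2s)\rceil$.
Then $\rho^{2\ell-2}\ge1/4$ on $[1-s,1]$: for $s\ge1/2$ we have $\ell=1$, and for $s<1/2$ we use $(1-s)^{1/s}\ge1/4$.
So $r_\ell\ge\frac1{16s}\int_{1-s}^1\omega^{-1}\dd\rho$, whence $\sup_\ell r_\ell\ge K/16$.
It remains to note that $16\ln2<12$.

\paragraph{Upper bound.}
Let $q$ be a bounded probability density with respect to the law of $S$. Define
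\[
  q_J=\E[q\mid X_J],\qquad\mathcal H(J)=\E[q_J\ln q_J],\qquad\mathcal M(J)=\E[q_Jf].
\]
Fix $k\notin J$ and $\lambda\in\R$, and put $\theta=\E[\lambda\Delta_k-\lambda^2\Delta_k^2/2\mid X_{J\cup\{k\}}]$.
Given $X_J$, the variable $\Delta_k$ is symmetric.
As in \cite{KS19}, Jensen's inequality and $\cosh x\le e^{x^2/2}$ then give $\E[e^\theta\mid X_J]\le1$.
Apply \eqref{eq:young} with $y=q_{J\cup\{k\}}/q_J$ and $z=1$, multiply by $q_J$ and take expectations:
\[
  \lambda\big(\mathcal M(J\cup\{k\})-\mathcal M(J)\big)
  \le\frac{\lambda^2}2\E\big[q\,\E[\Delta_k^2\mid X_{J\cup\{k\}}]\big]+\mathcal H(J\cup\{k\})-\mathcal H(J).
\]
Let $\mathcal M(\rho)$ and $\mathcal H(\rho)$ be the averages over a random subset of $[n]$ that contains each index independently with probability $\rho$.
Summing the increments of a set function over $k$ and $J\not\ni k$, with weights $p_\rho(J)$, gives the derivative of its average. Therefore
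\begin{equation}\label{eq:diff}
  \lambda\mathcal M'(\rho)\le\frac{\lambda^2}{2}\E[qG_\rho]+\mathcal H'(\rho)
  \qquad\text{for all }\lambda\in\R,\ \rho\in[0,1].
\end{equation}

The increment $\mathcal H(J\cup\{k\})-\mathcal H(J)=\E[d(q_{J\cup\{k\}},q_J)]$, where $d(0,0)=0$, is nonnegative.
It is also nondecreasing in $J$.
Indeed, if $J\subseteq J'\not\ni k$, then by independence $(q_{J\cup\{k\}},q_J)$ is the conditional expectation of $(q_{J'\cup\{k\}},q_{J'})$ given $X_{J\cup\{k\}}$, and $d$ is jointly convex.
So $\mathcal H'$ is nonnegative and nondecreasing.
Its superlevel sets are intervals ending at $1$, and applying \eqref{eq:K} to each of them gives
\[
  \int_0^1\frac{\mathcal H'}{\omega}\dd\rho\le K\int_0^1\mathcal H'\dd\rho=K\,\E[q\ln q].
\]
As $K<\infty$, we have $0<\omega<\infty$ almost everywhere.
Replace $\lambda$ by $\lambda K\omega(\rho)$ in \eqref{eq:diff}, divide by $K\omega(\rho)$ and integrate.
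Since $\mathcal M(1)-\mathcal M(0)=\E[q\Delta]$ and $\int\omega G_\rho\dd\rho\le V_\mu$, we get
\[
  \E[qZ]\le\E[q\ln q],\qquad\text{where }Z=\lambda\Delta-\lambda^2KV_\mu/2.
\]
Taking $q$ proportional to $e^Z\ind{|Z|\le N}$ shows that $\E[e^Z\ind{|Z|\le N}]\le1$.
Letting $N\to\infty$ proves that the pair is canonical, and the tail bound follows from \eqref{eq:pena}.\qed

\appendix
\section{Proofs for fully conditioned concentration inequalities}\label{app:full}
\begin{proof}[Proof of Lemma~\ref{lem:point}]
Write $m=\max\{y,1\}$ and use \eqref{eq:renyi} with $p=\kappa$.
Its last term vanishes at $z=1$ together with its derivative, and has second derivative $\kappa z^{\kappa-2}$.
By Taylor's formula, that term is at most
\[
  \frac\kappa2(z-1)^2\max\{1,1/z\}=\frac\kappa2\max\{z,1\}\frac{(z-1)^2}{z}.
\]
This settles the case $z\le\kappa m$.
If $z>\kappa m$, then $d(y,z)=z\,d(y/z,1)\ge\gamma z$, where $\gamma=d(1/\kappa,1)>0$.
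Using $\ln z\le z/2\le1+(z-1)^2/(2z)$ and $m\le z$,
\[
  d(y,1)\le m(1+\ln z)\le2m+\frac m2\frac{(z-1)^2}{z}\le\frac2\gamma d(y,z)+\frac m2\frac{(z-1)^2}{z}.
\]
So $L_\kappa=\max\{\kappa/(\kappa-1),2/\gamma\}$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Normalize $\E[g^2]=1$. For $\delta>0$ and large $N$, use Lemma~\ref{lem:chain} with
\[
  h=g^2+\delta,\qquad q=g^2\,\ind{1\le g^2\le N}/\Lambda.
\]
For every $k$ we have $q\ln(q/\E_{-k}h)\le q\Lambda\le h$.
The map $(s,s')\mapsto s\ln(s/s')$ is jointly convex, so applying $\E_k$ gives
\begin{equation}\label{eq:constraint}
  u_k\ln(u_k/v_{k-1})\le v_k.
\end{equation}
We claim that
\begin{equation}\label{eq:onestep}
  u_{k-1}d(y_k,1)\le2u_{k-1}d(y_k,z_k)+9\big(\sqrt{v_k}-\sqrt{v_{k-1}}\big)^2.
\end{equation}
We may assume $u_{k-1}>0$.
If $z_k\le4$, the claim follows from \eqref{eq:renyi} with $p=2$, because $(z_k-1)^2\le9(\sqrt{z_k}-1)^2$ and $u_{k-1}\le v_{k-1}$.
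If $z_k>4$, combine \eqref{eq:constraint} with \eqref{eq:young} for $\theta=\ln(v_{k-1}/u_{k-1})$:
\[
  u_k\ln y_k\le v_k+u_{k-1}y_k\theta\le2v_k+u_{k-1}d(y_k,z_k)-u_{k-1}z_k.
\]
Hence $u_{k-1}d(y_k,1)\le u_{k-1}d(y_k,z_k)+2v_k$.
In this case $v_k\le4(\sqrt{v_k}-\sqrt{v_{k-1}})^2$, so \eqref{eq:onestep} holds again.

Since $v_k=\E_k[g^2]+\delta$ and $v_{k-1}=\E_k[(g^{(k)})^2]+\delta$, the triangle inequality gives
$(\sqrt{v_k}-\sqrt{v_{k-1}})^2\le\E_k[(g-g^{(k)})^2]$.
Summing the expectations of \eqref{eq:onestep} yields $H\le2D+18\cE(g)$. Therefore
\[
  \E[q\ln(h/\E h)]=H-D\le18\,\cE(g)+a\ln(\E h/a)\le18\,\cE(g)+\E h/e.
\]
Let $\delta\to0$ and then $N\to\infty$.
\end{proof}

\section{Proofs for applications}
\begin{cor}\label{cor:pb}
Let $t_N$ be the infimum of those $t$ for which, for every product measure and all square-integrable $f_1,\dots,f_N$,
\[
  \P\Big(|\Delta_\theta|\le t\sqrt{\Gamma_\theta+\E[\Gamma_\theta]}\ \text{ for all }\theta\in[N]\Big)\ge\frac12,
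\]
where $\Delta_\theta$ and $\Gamma_\theta$ are the deviation and the proxy of $f_\theta$.
Then $\frac12\sqrt{N/\ln N}\le t_N\le\sqrt{N/\ln N}$ for all large $N$.
\end{cor}
\begin{proof}
If $t^2=cN/\ln N$, then $N\tau_\Gamma(t)\to1/(4c)$ by Theorem~\ref{thm:main}.
For $c=1$, a union bound gives the upper estimate.
For $c=1/4$, place $N$ nearly extremal functions on disjoint blocks of coordinates.
They fail independently, so the probability that at least one fails tends to $1-1/e>1/2$.
\end{proof}

\begin{cor}\label{cor:iso}
Let $B$ be a set with $0<\P(B)\le1/2$ and total influence $I(B)=\cE(\mathbb{I}_B)$.
Let $B^\circ$ be the set of points of $B$ that almost surely remain in $B$ when any one coordinate is resampled.
Then, for every product measure and every $\ve>0$,
\[
  \P(B^\circ)\ln\frac1{\P(B)}\le\min\Big\{19\,I(B),\ \Big(\frac12+\ve\Big)I(B)+C_\ve\P(B)\Big\}.
\]
\end{cor}
\begin{proof}
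Take $g=\mathbb{I}_B$. In Theorem~\ref{thm:lsi} we have $\Lambda=1$ on $B^\circ$, and $\P(B)\le2\Var(g)\le2I(B)$. This gives the first bound.
For the second, use Theorem~\ref{thm:cap} with $A=B^\circ$ and $\delta=\P(B)$, and note that $a\ln(e\delta/a)\le\delta$.
\end{proof}

\section{Other Proofs}\label{app:other}
\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let the coordinates be uniform on $\mathbb{Z}_m$ with $m=\lceil16nt^2\rceil$, and put $p=1/m$.
We describe two obstructions.

(i) There is a nonempty $C\subseteq[n]$ with $C\not\subseteq A_k$ for every $k\in C$.
Take $f=\ind{\sum_{j\in C}X_j=0}$.
For $k\in C$, given $X_{A_k}$, the sum is uniform for both $S$ and $S^{(k)}$, so the $k$th term of $W$ is at most $2p$.
The other terms vanish.
Thus $W+\E[W]\le4np$, while $\Delta=1-p$ with probability $p$.

(ii) There are $j\ne k$ with $\{j,k\}\subseteq A_j\cap A_k$.
Take $f=\ind{X_j=0\text{ or }X_k=0}$, so that $\E[W]\le4p$.
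With probability $p^2$ both coordinates vanish, and then $W=0$ and $\Delta\ge1-2p$.

In either case, $\Delta>1/2\ge t\sqrt{W+\E[W]}$ with probability at least $p^2\ge(17nt^2)^{-2}$.

Suppose that neither obstruction occurs.
Then every nonempty $C$ contains some $k$ with $C\subseteq A_k$.
Starting from $C=[n]$, place such a $k$ last, remove it and repeat.
This gives an ordering in which each $A_k$ contains $k$ and its predecessors.
If some $A_j$ also contained a later index $k$, obstruction (ii) would occur.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Throughout, $t$ is large in terms of $\eta$.
Let $b$ be the least multiple of $4$ with $b\ge96\eta^{-2}\ln t$.
Take $m$ blocks of $b$ fair bits, where $m$ is chosen below, and let $N_j$ count the ones in block $j$. Put
\[
  f=\ind{\max\nolimits_jN_j\ge3b/4},\qquad I_j=\ind{N_j\ge3b/4-1},\qquad\pi=\P(N_1=3b/4+1).
\]
Ratios of consecutive binomial coefficients give $\E[I_j]\le(12+4+3/2)\pi\le18\pi$.
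Hoeffding's inequality gives $\pi\le e^{-b/8}\le t^{-12}$.
Choose $m=\lfloor1/(400t^2b\pi)\rfloor$, so that $1/800\le t^2bm\pi\le1/400$.

For $k$ in block $j$ we have $\Delta_k^2\le I_j$. Hence $\E[V]\le18bm\pi$, and also $\E[f]\le18m\pi$. Define
\[
  T_j=\int_{[0,1-\eta]}\ \sum_{k\text{ in block }j}\ \sum_{J\not\ni k}p_\rho(J)\,\E[I_j\mid X_{J\cup\{k\}}]\,\mu(\mathrm{d}\rho).
\]
Then $V_\mu\le\Gamma+\sum_jT_j$. Each $T_j$ depends only on block $j$, and $\E[T_j]\le18b\pi$.

Suppose that $N_j=3b/4+1$. Then $f=1$ and $\Gamma=0$.
Keep one bit of block $j$, keep each other bit with probability $\rho\le1-\eta$, and redraw the rest.
The new count is a sum of independent bits with mean at most $3b/4-\eta b/4+2$.
By Hoeffding's inequality it reaches $3b/4-1$ with probability at most $e^{-\eta^2b/32}\le t^{-3}$.
So $T_j\le bt^{-3}$.

Let $E_j$ be the event that $N_j=3b/4+1$, that $I_i=0$ for all $i\ne j$, and that $\sum_{i\ne j}T_i\le72bm\pi$.
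These events are disjoint.
By independence and Markov's inequality, $\P(E_j)\ge\pi(3/4-18m\pi)\ge\pi/2$.
On $E_j$,
\[
  t^2(V_\mu+\E[V])\le\frac bt+\frac{90}{400}<\frac14,\qquad\Delta\ge1-18m\pi>\frac12.
\]
Therefore $\tau_{V_\mu}(t)\ge m\pi/2\ge1/(1600\,t^2b)$, which proves the claim.
\end{proof}

\end{document}
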